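# Expectation Optimization with Exact Payoff Thresholds in POMDPs: The Best Computable Risk Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In expectation optimization with probabilistic guarantee (EOPG), an agent in a partially-observable Markov decision process (POMDP) maximizes its expected discounted payoff while keeping the probability of a payoff below a threshold $\tau$ at most $\alpha$. The known convergence theorem for this problem assumes a finite horizon and observable rewards, and it reaches infinite horizons only by lowering the threshold. We remove these restrictions and determine what this costs. For every rational discount factor $\gamma$, we compute a finite-memory policy whose expected payoff is, up to any precision, at least the constrained optimum. Up to the same precision, its risk at the exact threshold is at most $\alpha$ if $1/\gamma$ is an integer, and at most $(1+\alpha)/2$ otherwise. The second bound is optimal: for every such $\gamma$ and every rational $\alpha\in(0,1)$, no algorithm guarantees a smaller one, even in POMDPs with a single observation.

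## 1 Introduction

*POMDPs and Risk-Bounded Planning.* A policy with a high expected payoff may still do badly on many of its executions. Chatterjee, Elgyütt, Novotný and Rouillé [2018] introduced the EOPG problem to control this. The *risk* of a policy is the probability that its discounted payoff is below $\tau$. The task is to maximize the expectation among the policies of risk at most $\alpha$.

*Threshold Relaxation and Drawback.* An infinite horizon is usually handled by truncating it and lowering $\tau$ slightly. The resulting policy has no guarantee at $\tau$ itself. For example, let accidents have reward $-1$, let all other rewards be $0$, and let $\tau=0$. The risk is then the probability of ever having an accident. Once the threshold is lowered, a policy that crashes with certainty, but late enough, counts as risk-free.

*Observable Rewards and Drawback.* It is also usual to assume that the agent can infer its rewards from its observations. This excludes undetected damage and assets of unknown value. Without the assumption, the agent does not know how far it is from the threshold.

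*Previous Results.* The closest results are the following.

1. *Finite horizon, observable rewards.* The main theorem of Chatterjee et al. [2018] concerns their planner RAMCP on feasible instances. As its time budget grows, its risk tends to at most $\alpha$ and, for a suitable exploration constant, its expected payoff tends to the optimum. They also give an anytime upper bound on the risk. No rate is given, and infinite horizons are treated with a lowered threshold.
2. *Risk bound zero.* Chatterjee et al. [2017] treat $\alpha=0$ with an exact threshold and observable rewards. They note that unobservable rewards make this case at least as hard as the open target discounted-sum problem [Boker et al., 2015].
3. *Markov chains.* Bertrand et al. [2026] approximate the probability of meeting an exact threshold in a Markov chain, where there are no decisions to make.

*Our Contributions.* We consider an infinite horizon, an exact threshold and arbitrary rewards. Let

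$$\varphi(\alpha)=\begin{cases}\alpha&\text{if }1/\gamma\text{ is an integer},\\ (1+\alpha)/2&\text{otherwise.}\end{cases}$$

1. *Algorithm.* We give a terminating deterministic algorithm that achieves, up to any precision, risk at most $\varphi(\alpha)$ and expected payoff at least the constrained optimum (Theorem 1). If some policy has risk strictly below $\alpha$, the risk bound holds with no error.
2. *Convergence rate.* If $1/\gamma$ is an integer, risk $\alpha+\varepsilon$ and payoff error $\varepsilon$ are reached in time polynomial in $1/\varepsilon$ for each instance. This case includes all finite-horizon instances with any rational discount factor. It thus strengthens the guarantees stated for RAMCP.
3. *Optimality.* If $1/\gamma$ is not an integer and $0<\alpha<1$, no algorithm achieves any bound below $(1+\alpha)/2$, even if it ignores the expectation (Theorem 2).

The longer proofs are given in full in the appendix.

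**Related Works.** Threshold problems with a relaxed threshold were studied for MDPs by Brázdil et al. [2013] and Randour et al. [2017]. Later sampling-based planners treat expected-cost or state-based constraints [Lee et al., 2018; Brázdil et al., 2020].

We use several known ideas.

- For integer $1/\gamma$, a threshold is a finite-state safety condition [Bansal et al., 2021].
- Finite memory is near-optimal for safety in POMDPs [Chatterjee et al., 2022; Chakraborty et al., 2026]. Lemma 5 is a quantitative version that also preserves the expectation. It represents controllers by value vectors, as in [Hansen, 1998].
- Lemma 1 is the denominator argument of Boker et al. [2015]. Our two kinds of ties are those distinguished by Bertrand et al. [2026].
- Our verifier uses repeated low-probability trials [Freivalds, 1981; Condon and Lipton, 1989; Gimbert and Oualhadj, 2010] and guessed tests on counter-machine runs [Almagor et al., 2011].
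- The backward choice of digits in Lemma 9 comes from rational-base numeration [Akiyama et al., 2008].

The main new steps are the tie-breaking argument of Lemma 3 and the clock of Lemma 9, which enforces progress with constant probability. They give the factor $1/2$ from the two sides.

## 2 Preliminaries

**Definition 1 (POMDPs).** A POMDP $P=(S,\mathcal A,\delta,r,\mathcal Z,\mathcal O,\lambda)$ has finite sets $S,\mathcal A,\mathcal Z$ of states, actions and observations. A play starts in $s_0\sim\lambda$. In step $t$ the agent picks $a_t$ and earns $r_t=r(s_t,a_t)$. The state then moves to $s_{t+1}\sim\delta(\cdot\mid s_t,a_t)$, and the agent sees $o_{t+1}\sim\mathcal O(\cdot\mid s_{t+1})$. All numbers are rational. Rewards are not shown to the agent. The POMDP is *blind* if $|\mathcal Z|=1$.

**Policies.** A *history* is a word in $(\mathcal A\mathcal Z)^*$, and $h_t$ is the history after $t$ steps. A *policy* $\sigma$ maps histories to distributions on actions. Its continuation after $h$ is $\sigma_h$. By Kuhn's theorem, policies are equivalent to random mixtures of deterministic policies. A *controller* is a deterministic policy given by finitely many nodes, each with an action and one successor node per observation.

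**Discounted Payoff.** Let $\gamma=p/q\in(0,1)$ be in lowest terms and put $\beta=1/\gamma$. The payoff is $\mathsf{Disc}=\sum_{t\ge0}\gamma^tr_t$. Let $R=\max|r|>0$ and $\Delta=2R/(1-\gamma)$, so that payoffs lie in $[-\Delta/2,\Delta/2]$.

**EOPG Problem.** Put $\mathit{eVal}(\sigma)=\mathbb E^\sigma[\mathsf{Disc}]$ and $\mathit{rl}(\sigma)=\mathbb P^\sigma(\mathsf{Disc}<\tau)$. An instance $(P,\gamma,\tau,\alpha)$ is *feasible* if some policy has risk at most $\alpha$, and *strictly feasible* if some policy has risk below $\alpha$. Its value is

$$\mathit{rVal}=\sup\{\mathit{eVal}(\sigma):\mathit{rl}(\sigma)\le\alpha\},\qquad \sup\emptyset=-\infty.$$

**Surplus.** In Sections 2–4 we scale rewards and threshold so that all rewards and $\gamma\tau$ are integers. The *surplus* of a play is given by $y_0=-\gamma\tau$ and $y_{t+1}=\beta y_t+r_t$. For every $t$,

$$\mathsf{Disc}-\tau=\gamma^{t-1}\Big(y_t+\gamma\sum_{i\ge0}\gamma^ir_{t+i}\Big).\tag{1}$$

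Let $B=\lceil(R+1)/(\beta-1)\rceil$. The second term in the parentheses has absolute value below $B$. Hence:

- $\mathsf{Disc}\ge\tau$ if and only if $y_t\ge-B$ for all $t$;
- $\mathsf{Disc}>\tau$ if and only if $y_t>B$ for some $t$, and then for all later $t$;
- $\mathsf{Disc}=\tau$ if and only if the surplus is bounded.

Write $\operatorname{den}(y)$ for the reduced denominator of $y$. Note that $\operatorname{den}(y_t)$ divides $p^t$.

**Lemma 1.** *If $\operatorname{den}(y)>1$ divides a power of $p$ and $d\in\mathbb Z$, then $\operatorname{den}(\beta y+d)\ge2\operatorname{den}(y)$.*

*Proof.* Let $y=a/D$ in lowest terms. The new denominator is $pD/\gcd(a,p)$. A prime factor of $D$ divides $p$ but not $a$, so $\gcd(a,p)\le p/2$. ∎

**Ties.** A play with $\mathsf{Disc}=\tau$ is a *tie*. A tie is *regular* if all its surpluses are integers, and *irregular* otherwise. Let $\mathit{irr}(\sigma)$ be the probability of an irregular tie. A play is *good* if it is a regular tie or has $\mathsf{Disc}>\tau$. There are no irregular ties when $\beta$ is an integer, and in general $\mathit{irr}\le1-\mathit{rl}$. Therefore

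$$1-\mathbb P^\sigma(\text{good})-\tfrac12\mathit{irr}(\sigma)=\mathit{rl}(\sigma)+\tfrac12\mathit{irr}(\sigma)\le\varphi(\mathit{rl}(\sigma)).\tag{2}$$

## 3 Relationship to Safety Objectives

We first show that finite-state safety conditions capture the good plays. We then show that half of the irregular ties can be turned into good plays.

**From Thresholds to Monitors.** For an integer $k\ge1$, let $Y_k$ consist of a symbol $\bot$ and the multiples of $1/k$ in $[-B,B]$. To *clip* a number, round it down to a multiple of $1/k$, then replace it by $B$ if it exceeds $B$ and by $\bot$ if it is below $-B$.

Let $\operatorname{next}(x,r)$ be the clipped value of $\beta x+r$, and let $\operatorname{next}(\bot,r)=\bot$. This map is monotone in $x$, with $\bot$ as the least element. The *$k$-monitor* starts at the clipped value $x_0$ of $y_0$ and follows $x_{t+1}=\operatorname{next}(x_t,r_t)$. It *fails* if it reaches $\bot$. Let $\mathit{fail}_k(\sigma)$ be the probability of this event.

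**Lemma 2.** *The $k$-monitor fails if $\mathsf{Disc}<\tau$. It does not fail in either of the following cases:*

1. *$\mathsf{Disc}\ge\tau$ and all surpluses are integers;*
2. *$\mathsf{Disc}\ge\tau+1/(k(1-\gamma))$.*

*Proof.* Until failure we have $-B\le x_t\le y_t$, which gives the first claim. Since $\beta B-R\ge B$, the monitor stays at $B$ once it gets there. In case 1, induction therefore gives $x_t\ge\min(B,y_t)\ge-B$.

In case 2, let $y'_t$ be the surplus for the rewards $r_t-1/k$. These rewards still meet the threshold and are bounded by $R+1$, so $y'_t\ge-B$. Each rounding loses less than $1/k$, so induction gives $x_t\ge\min(B,y'_t)$. ∎

**Example 1.** Suppose that a hidden fair coin multiplies all rewards by $1$ or $-1$, that nothing else is random, and that $\tau=0$. An action sequence has risk $0$ if its discounted sum is exactly $0$, and risk $1/2$ otherwise. The tie may be irregular and hard to find. Breaking it in either direction still saves half of the probability.

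**Breaking Ties.** The situation in the example is the worst possible one.

**Lemma 3.** *For every deterministic policy $\sigma$, every $N$ and every $\varepsilon\in(0,1)$, there is a deterministic policy $\sigma'$ that agrees with $\sigma$ for $N$ steps and satisfies*

$$\mathbb P^{\sigma'}(\text{good})\ge\mathbb P^\sigma(\text{good})+\tfrac12\mathit{irr}(\sigma)-\varepsilon.$$

*Proof (sketch).* Late in a tie, the history and the hidden state almost determine the remaining payoff. Take two similar histories of very different lengths and exchange their continuations. By Lemma 1, this changes the payoff of essentially all irregular ties. The changes at the two histories have opposite signs, so at one of them at least half of the tied probability gains. Every play meets such a history. See Appendix A. ∎

## 4 Risk-Certifying Planning

The planner builds controllers together with bounds on their risk and expected payoff. It stops when these match an upper bound on $\mathit{rVal}$.

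**Planner: Certificates.** Fix $k$ and an integer $M\ge1$. A *label* is a pair $(u,e)$ of functions

$$u:S\times Y_k\to\{0,\tfrac1M,\dots,1\},\qquad e:S\to\{-\tfrac\Delta2+\tfrac{j\Delta}M:0\le j\le M\},$$

with $u(s,\bot)=1$. A set of labels is *self-supporting* if every member $(u,e)$ has an action $a$ and members $(u_o,e_o)_{o\in\mathcal Z}$ such that, for all $s$ and $x$,

$$\begin{aligned}
u(s,x)&\ge\sum_{s',o}\delta(s'\mid s,a)\,\mathcal O(o\mid s')\,u_o\big(s',\operatorname{next}(x,r(s,a))\big),\\
e(s)&\le r(s,a)+\gamma\sum_{s',o}\delta(s'\mid s,a)\,\mathcal O(o\mid s')\,e_o(s').
\end{aligned}\tag{3}$$

Self-supporting sets are closed under union. The largest one, $\Gamma_{k,M}$, is found by repeatedly deleting unsupported labels. The witnesses in (3) make every label of $\Gamma_{k,M}$ the initial node of a controller. The *certificate* of the label is

$$(\bar u,\bar e)=\Big(\sum_s\lambda(s)u(s,x_0),\ \sum_s\lambda(s)e(s)\Big).$$

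**Lemma 4.** *The controller of a label in $\Gamma_{k,M}$ has risk at most $\bar u$ and expected payoff at least $\bar e$.*

*Proof.* Iterating (3) shows that $\bar u$ bounds the probability of failure within $t$ steps. It also shows that $\bar e\le\mathbb E[\sum_{i<t}\gamma^ir_i]+\gamma^t\Delta/2$. Let $t\to\infty$ and apply Lemma 2. ∎

Let $\mu$ be the least positive value of $\delta(s'\mid s,a)\mathcal O(o\mid s')$, and let $L=|Y_k|^{|S|}$.

**Lemma 5.** *Let $\varepsilon\in(0,1)$, $\gamma^N\le\varepsilon/2$, $K=\lceil2\mu^{-L}/\varepsilon\rceil$ and $M\ge2(N+KL)/\varepsilon$. For every deterministic $\sigma$, some label of $\Gamma_{k,M}$ satisfies*

$$\bar u\le\mathit{fail}_k(\sigma)+\varepsilon\quad\text{and}\quad\bar e\ge\mathit{eVal}(\sigma)-\varepsilon\Delta.$$

*Proof (sketch).* Failure is very unlikely in one of $K$ consecutive windows of length $L$. At the start of that window, almost all surviving probability can be kept safe forever. Follow $\sigma$ until then, switch to a safe controller, and round the resulting vectors. See Appendix B. ∎

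Let $\Pi_n$ be the convex hull of the certificates from all $\Gamma_{k,M}$ with $k,M\le n$.

**Lemma 6.** *For every policy $\sigma$ and every $\varepsilon>0$, all sets $\Pi_n$ with $n$ large enough contain a point with*

$$\bar u\le\mathit{rl}(\sigma)+\tfrac12\mathit{irr}(\sigma)+\varepsilon\quad\text{and}\quad\bar e\ge\mathit{eVal}(\sigma)-\varepsilon\Delta.$$

*Proof.* Assume $\varepsilon<1$, and first let $\sigma$ be deterministic. Apply Lemma 3 with error $\varepsilon/3$ and with $\gamma^N\le\varepsilon/3$. The expected payoff changes by at most $\varepsilon\Delta/3$. By Lemma 2, $\mathit{fail}_k(\sigma')\le1-\mathbb P^{\sigma'}(\text{good})+\varepsilon/3$ for large $k$. Now use (2), and apply Lemma 5 to $\sigma'$ with error $\varepsilon/3$.

The points of the plane that can be approached in this one-sided sense form a closed convex set. The pair $(\mathit{rl}+\frac12\mathit{irr},\mathit{eVal})$ of a general policy is an average of such pairs of deterministic policies, so it also lies in this set. ∎

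**Planner: Upper Bounds.** Let $D_n=\sum_{t<n}\gamma^tr_t+\gamma^n\Delta/2$. Let $V_n$ be the maximum of $\mathbb E^\sigma[D_n]$ subject to $\mathbb P^\sigma(D_n<\tau)\le\alpha$. This is a linear program over mixtures of the finitely many deterministic $n$-step policies.

**Lemma 7.** *On an infeasible instance, this program has no solution for large $n$. On a feasible instance, $\mathit{rVal}$ is attained, $V_n\ge\mathit{rVal}$, and $V_n\to\mathit{rVal}$. Moreover, $\mathit{rl}(\sigma_n)\le\alpha+o(1)$ implies $\limsup\mathit{eVal}(\sigma_n)\le\mathit{rVal}$.*

*Proof.* The variables $D_n$ decrease uniformly to $\mathsf{Disc}$. Hence $V_n\ge\mathit{rVal}$, and the events $\{D_n<\tau\}$ increase to $\{\mathsf{Disc}<\tau\}$.

Policies form a compact space in the product topology, on which $\mathit{eVal}$ and each $\mathbb P^\sigma(D_j<\tau)$ are continuous. Suppose that $\mathbb P^{\sigma_n}(D_n<\tau)\le\alpha+o(1)$ along an infinite sequence. Every limit point then satisfies $\mathbb P^\sigma(D_j<\tau)\le\alpha$ for all $j$, and so has risk at most $\alpha$. The claims follow by applying this to optimal solutions of the programs, to a maximizing sequence for $\mathit{rVal}$, and to the given sequence. ∎

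**Algorithm 1.** For $n=1,2,\dots$:

1. Compute $V_n$. If its program has no solution, report infeasibility.
2. Compute $\Pi_n$ and maximize $\bar e$ over it subject to $\bar u\le\varphi(\alpha)+\varepsilon$.
3. If the maximum exists and is at least $V_n-\varepsilon\Delta$, return the corresponding mixture of controllers.

A basic optimal solution in step 2 mixes at most two controllers.

**Theorem 1.** *Let $(P,\gamma,\tau,\alpha)$ be any instance, with arbitrary rewards and infinite horizon, and let $\varepsilon\in(0,1)$ be rational. Algorithm 1 halts. It either correctly reports infeasibility or returns a mixture $\sigma$ of two controllers with*

$$\mathit{rl}(\sigma)\le\varphi(\alpha)+\varepsilon\qquad\text{and}\qquad\mathit{eVal}(\sigma)\ge\mathit{rVal}-\varepsilon\Delta.$$

*In addition:*

1. *On a strictly feasible instance, the term $+\varepsilon$ can be deleted from step 2 and from the risk bound.*
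2. *If $1/\gamma$ is an integer, the displayed guarantees can be obtained in time $(L\mu^{-L}/\varepsilon)^{O(|S||\mathcal Z|R)}$ times a polynomial in the input size, where $L=(2B+2)^{|S|}$. In this case $\mathit{eVal}(\sigma)\to\mathit{rVal}$ as $\varepsilon\to0$ on every feasible instance.*

*Proof.* Every answer is correct by Lemmas 4 and 7, and the algorithm halts on infeasible instances by Lemma 7. On a feasible instance, take an optimal policy. By Lemma 6 and (2), $\Pi_n$ eventually contains a point with $\bar u\le\varphi(\alpha)+\varepsilon$ and $\bar e\ge\mathit{rVal}-\varepsilon\Delta/2$. Eventually also $V_n\le\mathit{rVal}+\varepsilon\Delta/2$, and then step 3 succeeds.

For item 1, mix the optimal policy with a policy of risk below $\alpha$, giving the latter weight $\varepsilon/4$. The mixture has risk below $\alpha$ and loses at most $\varepsilon\Delta/4$ in expectation. Since $\varphi$ is strictly increasing, Lemma 6 with a small enough error gives a point with $\bar u\le\varphi(\alpha)$ and $\bar e\ge\mathit{rVal}-\varepsilon\Delta/2$.

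For item 2, Lemma 2 gives $\mathit{fail}_1=\mathit{rl}$. Compute only $\Gamma_{1,M}$, with $M=O(L\mu^{-L}/\varepsilon^2)$ as in Lemma 5. Maximize $\bar e$ over the convex hull of its certificates subject to $\bar u\le\alpha+\varepsilon$, and report infeasibility if there is no such point. This is correct by Lemma 5 and convexity. There are $(M+1)^{O(|S|R)}$ labels, and a witness for (3) consists of an action and $|\mathcal Z|$ labels. This gives the time bound. Convergence follows from the last claim of Lemma 7. ∎

**Remark 1 (Finite horizons).** Given a horizon $N$ and any rational $\gamma$, store the step number in the state. Pay $(2\gamma)^tr$ in steps $t\le N$ and $0$ afterwards, and use discount factor $1/2$. All payoffs are preserved, so item 2 applies.

**Remark 2 (Anytime use).** Running the planner with $\varepsilon=1/2,1/4,\dots$ gives an anytime algorithm. Every policy it outputs comes with valid bounds on its risk and on its expected payoff.

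## 5 Optimality of the Risk Bound

In this section $p\ge2$, that is, $1/\gamma$ is not an integer. We build a blind POMDP from a *verifier* and a *clock*. The verifier demands increasingly long evidence that a two-counter machine does not halt. The clock prevents the agent from postponing this evidence forever.

**Verifier.** A verifier is a finite probabilistic automaton with an absorbing rejecting state. It reads an infinite word, which is divided into *rounds* by end-of-round signals.

**Lemma 8.** *From a two-counter machine $\mathcal C$ and a rational $\eta>0$, one can compute a verifier and an integer $j_0\ge0$ with these properties.*

1. *If $\mathcal C$ halts, every input with infinitely many rounds is rejected almost surely.*
2. *Suppose that $\mathcal C$ does not halt. For any prescribed finite round lengths that are at least $2^{j_0},2^{j_0+1},\dots$, some input with these lengths is rejected with probability at most $\eta$.*

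The proof is in Appendix C.

**Clock.** The clock has $m=2q+2$ registers and a pointer, initially $1$. The registers start at $0$. In step $t$ their vector $z$ is updated to $\beta z+d_t$.

In step $0$, every coordinate of $d_0$ is $p^{-\kappa}$, where $\kappa=qm2^{j_0}$. In each later step, the agent chooses $d_t\in\{-2q^2,\dots,2q^2\}^m$, except that the coordinate under the pointer is forced to be $0$. We call that register *frozen*. The agent also decides whether the pointer advances cyclically after the step. Rounds begin at step $1$, and a round ends whenever the pointer returns from $m$ to $1$.

Put $X=\sum_t\gamma^td_t\in\mathbb R^m$. As in (1), $X=0$ if and only if all registers stay bounded. Only the pointer, and not the register values, will be part of the POMDP state.

**Lemma 9.** *If $X=0$, then infinitely many rounds are completed. Moreover, the agent can achieve $X=0$ with rounds of lengths $m2^{j_0},m2^{j_0+1},\dots$.*

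*Proof (sketch).* A register never returns to zero, so it cannot stay both frozen and bounded forever. However, it can be steered exponentially close to zero while the other registers are frozen. This pays for a longer frozen phase. See Appendix D. ∎

**Lemma 10.** *From $\mathcal C$ and a rational $\eta>0$, one can compute a blind POMDP $P_{\mathcal C}$ with the following properties for $\tau=0$. If $\mathcal C$ does not halt, some policy has risk at most $\eta$. If $\mathcal C$ halts, every policy has risk at least $1/2-\eta$.*

*Proof.* Choose $J$ with $J/(2J+1)\ge1/2-\eta$. The state consists of a flag for step $0$, the pointer, the state of the verifier, and a vector $\omega$. This vector is drawn uniformly from $\{-J,\dots,J\}^m$ at the start and never changes. From step $1$ on, an action supplies a move of the clock and a letter for the verifier, and the clock supplies the end-of-round signals. The reward is $\langle\omega,d_t\rangle$, reduced by $1$ if the verifier is in its rejecting state.

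It suffices to consider deterministic policies. These are action sequences, and each of them fixes $X$.

If $X\ne0$, then $\langle\omega,X\rangle$ is symmetric and vanishes with probability at most $1/(2J+1)$. The risk is therefore at least $J/(2J+1)$.

If $X=0$, the risk equals the probability of rejection, and there are infinitely many rounds by Lemma 9. If $\mathcal C$ halts, this risk is $1$ by Lemma 8. If $\mathcal C$ does not halt, the clock moves of Lemma 9 together with the letters of Lemma 8 give risk at most $\eta$. ∎

In the next theorem, a policy may be returned as any program that computes its rational action probabilities.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$ such that $1/\gamma$ is not an integer, a rational $\alpha\in(0,1)$, and any $\alpha'<(1+\alpha)/2$. No algorithm returns a policy of risk at most $\alpha'$ for every strictly feasible blind instance with discount factor $\gamma$, risk bound $\alpha$ and threshold $0$.*

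*Proof.* Choose a rational $a\in(0,\alpha)$ with $(1+a)/2>\alpha'$. Then choose a rational $\eta>0$ and an integer $n$ such that

$$a+(1-a)\eta<\alpha,\qquad a+(1-a)(1-\tfrac1n)(\tfrac12-\eta)>\alpha'.$$

Given machines $\mathcal C_1,\dots,\mathcal C_n$, build a blind POMDP whose actions are tuples of an index $i\le n$ and one action of each $P_{\mathcal C_j}$. The first step has reward $0$. With probability $a$ it leads to a sink with reward $-1$. Otherwise it starts $P_{\mathcal C_i}$ for the chosen index $i$. The one-step delay does not affect the threshold $0$. If some $\mathcal C_i$ does not halt, the instance is strictly feasible.

Suppose that an algorithm as in the statement exists. Two-counter machines effectively simulate Turing machines [Minsky, 1967]. By Kleene's recursion theorem, we can therefore choose the machines so that each $\mathcal C_i$ does the following. It runs the algorithm on the instance built from $\mathcal C_1,\dots,\mathcal C_n$, and computes the distribution of the index chosen in the first step of the returned policy. It then halts, unless $i$ is the first index of least probability.

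Whether or not this simulation terminates, at least one machine does not halt. So the instance is strictly feasible, and the algorithm returns a policy. With probability at least $1-1/n$, that policy selects a halting machine. By Lemma 10 its risk exceeds $\alpha'$, a contradiction. ∎

In particular, for these discount factors no anytime planner has valid risk bounds that converge to at most $\alpha$ on all feasible instances. Such a planner could be stopped as soon as its bound fell below a rational number strictly between $\alpha$ and $(1+\alpha)/2$.

## 6 Conclusion

For every rational discount factor and every rational $\alpha\in(0,1)$, we have determined the best risk guarantee that an algorithm can give for EOPG with an exact threshold, an infinite horizon and arbitrary rewards. It is $\alpha$ when $1/\gamma$ is an integer and $(1+\alpha)/2$ otherwise. In both cases it can be combined with an expected payoff arbitrarily close to, or above, the constrained optimum.

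The planner is theoretical. Its time bound in the integer case is doubly exponential in the instance, and we give no time bound in the other case. Theorem 2 does not cover $\alpha=0$. It also does not exclude a planner that converges without ever certifying its risk.

# Technical Appendix

## A Proof of Lemma 3

If $p=1$, take $\sigma'=\sigma$. So let $p\ge2$ and put $\eta=\varepsilon/3$. Probabilities without a superscript refer to $\sigma$, and we consider only histories of positive probability.

**Locked pairs.** Run $\sigma_h$ from a state $s$ with initial surplus $y$. The pair $(s,y)$ is *locked at $h$* if the payoff of this run satisfies $y+\gamma\,\mathsf{Disc}=0$ with probability greater than $1-\eta$. It is *regularly locked* if, with probability greater than $1-\eta$, this equality holds and all surpluses of the run are integers. Since $\eta<1/2$, at most one $y$ is locked for given $h$ and $s$. It satisfies $|y|\le B$.

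Condition on the first $t$ steps of the play, including the hidden states. By Lévy's zero–one law, the conditional probabilities of a tie and of a regular tie converge almost surely to the indicators of these events. Together with (1) and Lemma 1, this gives a time $t_0\ge\max(N,1)$ such that the following hold outside an event of probability at most $\eta$.

- (a) If $\mathsf{Disc}>\tau$, then $y_{t_0}>B$.
- (b) On a regular tie, $(s_t,y_t)$ is regularly locked at $h_t$ for all $t\ge t_0$.
- (c) On an irregular tie, $y_{t_0}\notin\mathbb Z$ and $(s_t,y_t)$ is locked at $h_t$ for all $t\ge t_0$.

**Types.** For a history $h$ of length $t\ge t_0$, let $Q_h$ be the set of regularly locked pairs, and let

$$w_h(s)=\mathbb P\big(y_{t_0}\notin\mathbb Z,\ s_t=s,\ (s,y_t)\text{ is locked at }h\ \big|\ h_t=h\big).$$

Let $\tilde w_h(s)$ be $w_h(s)$ rounded down to a multiple of $\eta/|S|$. The *type* of $h$ is $(Q_h,\tilde w_h)$. Since $Q_h\subseteq S\times\{-B,\dots,B\}$, the number $K$ of possible types is finite.

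If $w_h(s)>0$, let $v_h(s)$ be the surplus locked with $s$ at $h$. It is the surplus at time $t$ of a path with $y_{t_0}\notin\mathbb Z$. By Lemma 1,

$$2^{t-t_0}<\operatorname{den}(v_h(s))\le p^t.\tag{4}$$

Choose times $t_0<t_1<\dots<t_K$ with $2^{t_{i+1}-t_0}\ge p^{t_i}$, and consider only histories of these lengths.

Suppose that $h$ and $h'$ have different lengths and the same type $(Q,\tilde w)$. By (4), $v_h(s)\ne v_{h'}(s)$ whenever $\tilde w(s)>0$. Call $h'$ a *partner* of $h$ if

$$\sum_{s:\ \tilde w(s)>0,\ v_h(s)>v_{h'}(s)}\tilde w(s)\ \ge\ \frac12\sum_s\tilde w(s).\tag{5}$$

At least one of $h,h'$ is then a partner of the other.

**The new policy.** Among the histories $h_{t_0},\dots,h_{t_K}$ of any play, two have the same type. Hence one of them has a partner. Let $T$ be the first of the times $t_i$ at which the current history has a partner. The agent can recognize this time from its history.

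The policy $\sigma'$ follows $\sigma$ until time $T$. It then plays $\sigma_{h'}$, where $h'$ is a fixed partner of $h=h_T$. The two policies induce the same distribution up to time $T$. Consider three disjoint events, all determined by time $T$:

$$E_1=\{y_{t_0}>B\},\qquad E_2=\{(s_T,y_T)\in Q_h\},\qquad E_3=\{y_{t_0}\notin\mathbb Z,\ (s_T,y_T)\text{ is locked at }h\}.$$

On $E_1$, every continuation is good.

On $E_2$, the surplus $y_T$ is an integer, and by Lemma 1 so are all earlier surpluses. As $Q_{h'}=Q_h$, the play under $\sigma'$ is a regular tie with conditional probability greater than $1-\eta$.

On $E_3$ we have $y_T=v_h(s_T)$. Suppose that $s_T$ belongs to the index set on the left of (5). With conditional probability greater than $1-\eta$, the continuation $\sigma_{h'}$ earns exactly $-v_{h'}(s_T)/\gamma$. By (1), the total payoff then exceeds $\tau$. By (5), this part of $E_3$ has probability at least $\frac12(\mathbb P(E_3\mid h)-\eta)$ given $h$.

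Adding the three contributions and using (a)–(c), we obtain

$$\begin{aligned}
\mathbb P^{\sigma'}(\text{good})&\ge(1-\eta)\big(\mathbb P(E_1)+\mathbb P(E_2)+\tfrac12\mathbb P(E_3)-\tfrac\eta2\big)\\
&\ge(1-\eta)\big(\mathbb P(\text{good})+\tfrac12\mathit{irr}(\sigma)-\tfrac{3\eta}2\big)\\
&\ge\mathbb P(\text{good})+\tfrac12\mathit{irr}(\sigma)-3\eta.\qquad∎
\end{aligned}$$

## B Proof of Lemma 5

**Safe sets.** Consider the sets $U\subseteq S\times(Y_k\setminus\{\bot\})$ that are upward closed in the second coordinate. There are $L$ of them. An action $a$ is *safe* for $U$ if $\operatorname{next}(x,r(s,a))\ne\bot$ for all $(s,x)\in U$. In that case, let $\operatorname{post}(U,a,o)$ be the upward closure of the pairs reachable from $U$ in one step with action $a$ and observation $o$.

Let $W_0$ contain all upward closed sets. Let $W_{j+1}$ contain those that have a safe action $a$ with $\operatorname{post}(U,a,o)\in W_j$ for all $o$. This sequence decreases and is stable from $W=W_L$ on.

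We claim that if $U\notin W_j$, then under every deterministic policy some pair of $U$ fails within $j$ steps with probability at least $\mu^j$. The claim is vacuous for $j=0$. For the induction step, let $a$ be the first action of the policy. If $a$ is not safe, some pair fails at once. Otherwise some $\operatorname{post}(U,a,o)$ lies outside $W_{j-1}$, and the induction hypothesis gives a pair in it for the continuation policy. By monotonicity of the monitor, we may take this pair to be an actual successor of a pair in $U$. That transition has probability at least $\mu$, which proves the claim.

For $U\in W$, define a label with $u=0$ on $U$, $u=1$ elsewhere, and $e\equiv-\Delta/2$. These labels form a self-supporting set.

**A quiet window.** For a history $h$, let $U_h$ be the set of pairs from which $\sigma_h$ fails within $L$ steps with probability below $\mu^L$. This set is upward closed, and it belongs to $W$ by the claim.

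Among the times $t=N+iL$ with $0\le i<K$, choose one for which the first failure occurs in $(t,t+L]$ with probability at most $1/K$. A play with $(s_t,x_t)\notin U_{h_t}$ either has failed already or fails in this window with conditional probability at least $\mu^L$. Hence

$$\mathbb P^\sigma\big((s_t,x_t)\notin U_{h_t}\big)\le\mathit{fail}_k(\sigma)+\mu^{-L}/K\le\mathit{fail}_k(\sigma)+\varepsilon/2.$$

**Rounding.** Give each history $h$ of length $t$ the label of $U_h$. Label shorter histories by backward induction. For this, evaluate the right-hand sides of (3) for the action $\sigma(h)$ and the labels of the children, then round $u$ up and $e$ down to their grids. All these labels, together with those of $W$, form a self-supporting set.

Each level adds a rounding error of at most $1/M$ in $u$ and $\Delta/M$ in $e$. The label of the empty history therefore satisfies

$$\bar u\le\mathit{fail}_k(\sigma)+\varepsilon/2+t/M,\qquad\bar e\ge\mathit{eVal}(\sigma)-(\gamma^t+t/M)\Delta.$$

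Both $t/M$ and $\gamma^t$ are at most $\varepsilon/2$. ∎

## C Proof of Lemma 8

We present $\mathcal C$ as a finite set of *moves*. A move $\iota$ has a source location, a target location, and an effect $\operatorname{eff}_j(\iota)\in\{-1,0,1\}$ on each counter $j\in\{1,2\}$. It may carry a guard stating that one counter is zero, or that it is positive. A decrement is guarded by positivity. At most one move is enabled in any configuration. The machine starts with zero counters and halts when no move is enabled.

**Tests.** A word is *well formed* if it has the shape

$$w=\iota_1\bullet^{\ell_1}\iota_2\bullet^{\ell_2}\cdots\iota_T\bullet^{\ell_T},\qquad T\ge3,$$

and its moves form a path from the initial location. Its *tests* are the integers

$$T,\qquad\ell_2-\ell_1,\qquad2\ell_1-\ell_T,\qquad\ell_{t+1}-2\ell_t+\ell_{t-1}\quad(1<t<T),$$

together with one test for each guarded move $\iota_t$. If that guard concerns counter $j$, put $G_t=\sum_{i<t}\operatorname{eff}_j(\iota_i)\ell_i$. The test is $\ell_1-2G_t$ for a zero guard and $2G_t-\ell_1$ for a positivity guard.

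Let $f(w)$ be the sum of $2^{-x}$ over all tests $x$ of $w$. If $w$ is not well formed, let $f(w)=1$.

A nondeterministic finite automaton can check well-formedness and guess the kind and position of a test, with exactly one accepting run per test. It can express the test as a sum of integer contributions of single letters. Give a transition with contribution $x$ the weight $2^{-x}$, and add a deterministic component of weight $1$ for ill-formed words. We obtain an automaton $\mathcal F$ with nonnegative rational weights in which $f(w)$ is the total weight of the accepting runs on $w$.

**If $\mathcal C$ halts, then $\inf_wf(w)>0$.** Suppose that $\mathcal C$ halts after $H$ moves. If a well-formed word has $T<2H^2+2$, its test $T$ gives $f(w)\ge2^{-2H^2-2}$. We show that every other well-formed word has a nonpositive test, and hence $f(w)\ge1$.

Suppose that all tests are positive and $T\ge2H^2+2$. Then $(\ell_i)$ is increasing and convex, and $\ell_T<2\ell_1$. It follows that

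$$0\le\ell_i-\ell_1\le(i-1)\ell_1/(T-1).$$

Consider a guarded move $\iota_t$ with $t\le H+1$, and let $c=\sum_{i<t}\operatorname{eff}_j(\iota_i)$ for its counter $j$. Then

$$|G_t-\ell_1c|\le H^2\ell_1/(T-1)\le\ell_1/2.$$

If $\iota_1,\dots,\iota_{t-1}$ are the first moves of $\mathcal C$, then $c\ge0$ is the true counter value. A positive test forces $c=0$ for a zero guard and $c>0$ for a positivity guard. So $\iota_t$ is enabled. By induction $\mathcal C$ makes $H+1$ moves, a contradiction.

**If $\mathcal C$ does not halt, short words have small weight.** For $n\ge3$, let $w_n$ list the first $n$ moves of $\mathcal C$, with $\ell_t=2n^4+nt^2$. With $c$ as above, $|G_t-2n^4c|\le n^4/3$. Substitution shows that every test is at least $n$. There are at most $3n$ tests, so

$$f(w_n)\le3n2^{-n},\qquad|w_n|+1\le3n^5.\tag{6}$$

**The verifier.** Its states are those of $\mathcal F$ and four more: *yes*, *void*, *passed* and *rejected*. Its alphabet has one additional letter $\#$. Choose a rational $\theta>0$ small enough that the following probabilities sum to at most $1$ in each case. The remaining probability always goes to *void*.

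- A *trial* starts in *yes* with probability $\theta$, and in each initial state of $\mathcal F$ with probability $\theta$. Every round begins with a trial, unless the verifier has rejected.
- On a letter other than $\#$, the state *yes* is kept with probability $\theta$. A transition of $\mathcal F$ is taken with probability $\theta$ times its weight. The state *void* is kept.
- On $\#$, the state *yes* goes to *passed*, and accepting states of $\mathcal F$ go to *rejected*. The state *void* and the other states of $\mathcal F$ start a new trial.
- The state *passed* is kept until the round ends, and *rejected* is kept forever. At the end of a round, every state other than *passed* goes to *rejected*.

A trial on $w\#$ thus ends in *passed* with probability $\theta^{|w|+1}$ and in *rejected* with probability $\theta^{|w|+1}f(w)$.

If $\mathcal C$ halts, put $f_0=\inf_wf(w)>0$. In any round, rejection is at least $f_0$ times as likely as passing. Each round is therefore survived with conditional probability at most $1/(1+f_0)$. This proves item 1.

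If $\mathcal C$ does not halt, fill a round of length at least $2^j$ with copies of $w_n\#$, where $n=\lfloor j^{1/6}\rfloor$. The last copy may be truncated. By (6), the round contains at least $\lfloor2^{n^6}/(3n^5)\rfloor$ complete copies, and a trial on each of them passes with probability at least $\theta^{3n^5}$. For all $n$ beyond a bound computable from $\theta$, the product of these two numbers is at least $n$.

The probability that no trial reaches a decision is then at most $e^{-n}$. The probability that some trial rejects is at most $f(w_n)$. So the round causes rejection with probability at most $3n2^{-n}+e^{-n}$.

Each value of $n$ occurs for at most $(n+1)^6$ values of $j$. Hence these bounds are summable, and we can compute from $\theta$ and $\eta$ an index $j_0$ beyond which they apply and sum to at most $\eta$. This proves item 2. ∎

## D Proof of Lemma 9

After step $0$, every register equals $p^{-\kappa}$. By Lemma 1 it is never again an integer, and in particular never $0$. If only finitely many rounds are completed, some register is eventually frozen forever. It is then multiplied by $\beta$ in every step and is unbounded, so $X\ne0$.

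**Steering.** We claim that a register with value $z_0\in[-1,1]$ can be moved in any number $T\ge1$ of unfrozen steps to a value $z_T$ with $|z_T|\le p^{1-T}$, while staying in $[-q^2,q^2]$.

Choose $z_T\in\beta^Tz_0+p^{1-T}\mathbb Z$ with $|z_T|\le p^{1-T}$, and work backwards. Suppose that $t\ge2$ and $z_t=\beta^tz_0+ap^{1-t}$ with $a\in\mathbb Z$. Since $p$ and $q$ are coprime, there is a digit $d\in\{0,\dots,q-1\}$ such that $q$ divides $a-dp^{t-1}$. Then

$$z_{t-1}=\gamma(z_t-d)\in\beta^{t-1}z_0+p^{2-t}\mathbb Z.$$

If $|z_t|\le q^2$, then $|z_{t-1}|\le\frac{q-1}q(q^2+q-1)\le q^2$. Finally, $z_1-\beta z_0$ is an integer of absolute value at most $q^2+q\le2q^2$, and it serves as the first digit. This proves the claim.

**Schedule.** Number the rounds $j=j_0,j_0+1,\dots$. In round $j$, keep the pointer on each register for $2^j$ steps. We show that every register lies in $[-1,1]$ throughout each of its frozen phases. We use $\beta\le q\le p^q$.

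In the first round, give each register the digit $0$ until its frozen phase ends. Its absolute value stays at most $p^{-\kappa}\beta^{m2^{j_0}}\le1$.

Between its frozen phases in rounds $j$ and $j+1$, a register is unfrozen for $T\ge(m-1)2^j$ steps. Since $m=2q+2$, we have $T-1\ge q2^{j+1}$. Steer the register as in the claim. During its next frozen phase, its absolute value is at most

$$p^{1-T}\beta^{2^{j+1}}\le1.$$

The registers are steered independently, and all of them stay bounded. Hence $X=0$. ∎
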